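# Optimal convergence rates for the Bayesian approach to linear inverse problems with a fixed prior

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a linear problem with $m$ equations, $n>m$ unknowns and white normal noise of level $\sigma$. Hofinger and Pikkarainen showed that the posterior distribution converges to the point measure at the minimum norm solution if a centred normal prior shrinks suitably with $\sigma$. We determine what can be achieved by a fixed prior, one that depends on neither $\sigma$ nor the matrix. We construct a discrete prior whose Ky Fan error, for almost every matrix and exact data, is at most $(\log(1/\sigma))^{-1/2-1/(n-m)}$ up to a power of $\log\log(1/\sigma)$. Conversely, for every fixed prior and almost every matrix and exact data, the error is at least of this size, up to a factor $\log\log(1/\sigma)$, along a sequence of noise levels.

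## 1 Introduction

This paper concerns the underdetermined problem

$$y=Ax,\qquad A\in\mathbb R^{m\times n},\qquad d:=n-m\ge1, \tag{1}$$

where $A$ has rank $m\geq 1$. Its minimum norm solution is $x^\dagger=A^\dagger y$. The exact data $y$ are observed with additive noise of distribution $\mathcal N(0,\sigma^2I)$.

Hofinger and Pikkarainen [8] measured the distance between the posterior distribution and the point measure $\delta_{x^\dagger}$ by combining the metrics of Ky Fan and Prokhorov. For the prior $\mathcal N(0,\gamma^2I)$ they obtained the rate $(\sigma\sqrt{\log(1/\sigma)})^{2/3}$. Their parameter choice requires $\gamma\to0$ as $\sigma\to0$, and they point out that this conflicts with the usual interpretation of a prior. They also note that their results do not readily extend to arbitrary priors.

The normal case was developed further in [9, 14]. Bochkina and Green [3] and Bochkina [2] treated more general likelihoods and smooth prior densities proportional to $\exp(-g/\gamma^2)$. In the presence of a null space, their convergence results at interior points again require $\gamma\to0$. Fixed priors do occur in the infinite-dimensional theory (see, e.g., [1, 12]), but there the operator is injective.

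It is natural to expect that a prior must depend on $\sigma$ or on $A$ in order to select $x^\dagger$, since the likelihood is constant along the null space. We show that this is false for almost every problem, and we find the price of giving up both dependences. Put

$$\lambda:=\log(1/\sigma),\qquad \beta:=\frac12+\frac1d .$$

Theorem 7 gives a prior, depending only on $m$ and $n$, with Ky Fan error $\mathcal O(\lambda^{-\beta}(\log\lambda)^5)$ for Lebesgue almost every $(A,y)$. Theorem 10 shows that, for every fixed prior and almost every $(A,y)$, the error is at least $\lambda^{-\beta}/\log\lambda$ along a sequence $\sigma\to0$. The lower bound assumes no regularity of the prior. Thus $\beta$ is the optimal exponent, and no fixed prior attains any power of $\sigma$ on a set of problems of positive measure. To our knowledge, both the possibility of convergence and the lower bound are new.

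The proofs use ideas from the geometry of projections. The prior is a mixture of uniform distributions on finite sets, a familiar device in nonparametric statistics [7]. Our sets are built from Venetian blinds, the construction behind Falconer's sets with prescribed projections [6] (see also [4]). We use a dyadic form with a logarithmic gain, as in Keich's Besicovitch sets [11]. The lower bound uses the $L^2$ method of Kaufman [10], whose logarithmic endpoint form appears in the work of Córdoba [5] and Mattila [13]. We combine it with an estimate for posterior distributions and iterate it over infinitely many noise levels.

## 2 Bayesian approach with a fixed prior

In this section, we fix the setting and formulate the question of convergence.

We write $\|\cdot\|$ for the Euclidean norm of vectors and the Frobenius norm of matrices, $|\cdot|$ for Lebesgue measure, $\mathbb B(x,r)$ for closed balls and $\mathcal N(A)$ for the null space. The letters $c,C$ denote positive constants that may change from line to line.

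A *fixed prior* is a Borel probability measure $\Pi$ on $\mathbb R^n$ that does not depend on $\sigma$, $A$ or the data. Hierarchical priors with fixed hyperpriors are included. The Bayes formula gives

$$\mu_\sigma^{A,y}(dx)=\frac{e^{-\|Ax-y\|^2/2\sigma^2}}{Z_\sigma(A,y)}\,\Pi(dx),\qquad Z_\sigma(A,y)=\int e^{-\|Ax-y\|^2/2\sigma^2}\,\Pi(dx).$$

The measurement is $Y=y+\sigma\xi$ with $\xi\sim\mathcal N(0,I)$, and the posterior distribution is the random measure $\mu_{\rm post}=\mu_\sigma^{A,Y}$. We need the two metrics only when one argument is a point measure. They then take the following form [8, section 3].

**Definition 1.** *The Prokhorov and Ky Fan distances to a point measure are*

$$\rho_{\rm P}(\mu,\delta_x)=\inf\{\varepsilon>0:\mu(\mathbb R^n\setminus\mathbb B(x,\varepsilon))<\varepsilon\},$$

$$\rho_{\rm K}(\mu_{\rm post},\delta_x)=\inf\{\varepsilon>0:\mathbb P(\rho_{\rm P}(\mu_{\rm post},\delta_x)>\varepsilon)<\varepsilon\}.$$

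In particular,

$$\rho_{\rm K}(\mu_{\rm post},\delta_{x^\dagger})<\varepsilon\le1\quad\Longrightarrow\quad\mathbb E\,\mu_{\rm post}(\mathbb B(x^\dagger,\varepsilon))\ge(1-\varepsilon)^2. \tag{2}$$

We call $\Pi$ *convergent at* $(A,y)$ if $\rho_{\rm K}(\mu_{\rm post},\delta_{x^\dagger})\to0$ as $\sigma\to0$. Exceptional problems and singular priors cannot be avoided.

**Proposition 2.** *No fixed prior is convergent at all $(A,y)$ with $A$ of rank $m$. If $\Pi$ has a Lebesgue density and $A$ has rank $m$, then $\Pi$ is not convergent at $(A,Ax)$ for $\Pi$-almost every $x$.*

*Proof.* Let $\mathcal Y$ be the Borel set of $y$ at which convergence holds along $\sigma=1,\frac12,\frac13,\dots$ The prior is the average of the posteriors. Hence, for bounded continuous $f\ge0$, Fatou's lemma gives

$$\int f\,d\Pi\ge\int_{\{Ax\in\mathcal Y\}}f(A^\dagger Ax)\,\Pi(dx).$$

Letting $f$ decrease to the indicator of $\mathcal N(A)^\perp$ yields $\Pi(\mathcal N(A)^\perp)\ge\Pi\{x:Ax\in\mathcal Y\}$. This proves the second claim. Convergence everywhere would give $\Pi(\mathcal N(A)^\perp)=1$ for all $A$. Finitely many of these subspaces intersect in $\{0\}$, so $\Pi=\delta_0$. This prior is not convergent when $y\ne0$. □

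The appropriate question is therefore: *Can a fixed prior be convergent at almost every $(A,y)$, and at what rate?*

## 3 Projections of sets and measures

This section contains three tools. The first is a set whose projections are large in a narrow cone of directions and much smaller outside a slightly wider cone. The proof is in appendix A.

**Lemma 3.** *Let $L$ be sufficiently large in terms of $d$, and let $L^{-2}\le\varepsilon\le1$. There is a set $K\subset\mathbb B(0,2)\subset\mathbb R\times\mathbb R^d$, a union of at most $2^L$ segments of equal length whose lengths sum to $2\varepsilon$, such that for every unit vector $a=(a_0,a')$:*

*(i) if $\|a'\|\le\varepsilon/(16d)$, then $|a\cdot K|\ge\varepsilon$;*

*(ii) if $\|a'\|\ge\sqrt d\,\varepsilon$, then $a\cdot K$ is covered by at most $2^L$ intervals of total length at most $C(d)\,\varepsilon(\log L)/L$.*

The second tool limits this kind of compression. Let $g_a$ be the density of $\mathcal N(0,aI)$ on $\mathbb R^m$. For functions of $(H,z)\in\mathbb R^{m\times d}\times\mathbb R^m$, let $\|\cdot\|_2$ be the $L^2$ norm for the standard normal distribution in $H$ and Lebesgue measure in $z$.

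**Lemma 4.** *Let $\nu$ be a measure on $\mathbb R^m\times\mathbb R^d$ of mass at most $C_0$. Suppose that every ball of radius $r>0$ has mass at most $C_0r^m(r+\delta)$. Put*

$$f_t(H,z)=\int g_{t^2}(z-u-Hv)\,\nu(du,dv).$$

*Then, for $0<s<t$,*

$$\|f_s-f_t\|_2^2\le C(m,C_0)\,\bigl(t+\delta\log(t/s)\bigr).$$

*Proof.* Integration in $z$ and then in $H$ gives $\|f_t\|_2^2=I(2t^2)$, where

$$I(a)=\iint g_{a+\|v-v'\|^2}(u-u')\,d\nu\,d\nu .$$

We have $(a-b)^2\le a^2-b^2$ for $0\le b\le a$. Applying this to the Fourier transforms of $g_{s^2}$ and $g_{t^2}$, Plancherel's theorem in $z$ gives

$$\|f_s-f_t\|_2^2\le I(2s^2)-I(2t^2).$$

Moreover, $|\partial_ag_a(u)|\le C(a+\|u\|^2)^{-m/2-1}$. Decomposing the distance between $(u,v)$ and $(u',v')$ dyadically, we obtain

$$|I'(a)|\le C\sum_{j\ge0}(2^j\sqrt a)^{-2}(2^j\sqrt a+\delta)\le C(a^{-1/2}+\delta/a).$$

Integration over $[2s^2,2t^2]$ finishes the proof. □

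The third tool shows that moving the data halfway towards a posterior sample cannot concentrate them much.

**Lemma 5.** *For all $\Pi$, $A$ and $\sigma$, the image of the measure $dy\,\mu_\sigma^{A,y}(dx)$ under $(y,x)\mapsto(y+Ax)/2$ has a Lebesgue density bounded by $2^m$.*

*Proof.* The density at $t$ is

$$2^m\int\frac{e^{-2\|t-Ax\|^2/\sigma^2}}{Z_\sigma(A,2t-Ax)}\,\Pi(dx).$$

Since $\frac12\|2t-Ax-Ax'\|^2\le\|t-Ax\|^2+\|t-Ax'\|^2$, the denominator is at least

$$e^{-\|t-Ax\|^2/\sigma^2}\int e^{-\|t-Ax'\|^2/\sigma^2}\,\Pi(dx').$$

Substitution gives the bound. □

## 4 Convergence rates for a discrete prior

We first construct finite sets in which every point with nearly minimal residual is close to $x^\dagger$. In this section, $L$ runs through the powers of two above a threshold depending on $m$ and $n$, and

$$\varepsilon_L:=L^{-\beta}(\log L)^5 .$$

**Proposition 6.** *There are nonempty sets $\mathcal X_L\subset\mathbb R^n$ with at most $e^{4mL}$ points such that the following holds for almost every $(A,y)$. All the numbers $D_L:=\min_{x\in\mathcal X_L}\|Ax-y\|$ are positive. For all sufficiently large $L$,*

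$$e^{-5L}\le D_L\le e^{-L}, \tag{3}$$

$$x\in\mathcal X_L,\quad\|Ax-y\|\le2D_L\quad\Longrightarrow\quad\|x-x^\dagger\|\le C(A,y)\,\varepsilon_L. \tag{4}$$

*Proof.* The construction is random. Put

$$\ell=\log L,\quad\varepsilon=\varepsilon_L,\quad\theta=\ell L^{-1/2},\quad h=L^{-2},\quad\Delta(R)=\exp\Bigl(-2L-\frac L{1+R}\Bigr).$$

With $K$ from lemma 3, let $F=K\times[-1,1]^{m-1}\subset\mathbb B(0,n)$. Let $X$ be standard normal in $\mathbb R^n$, and put $\hat x=X/\|X\|$. Given $X$, let $O$ be uniformly distributed among the orthogonal matrices that map the first basis vector to $\hat x$. Let $\zeta$ be independent of $(X,O)$ and uniform in $\mathbb B(0,2n)$. We call

$$X+h\zeta+hOF$$

a *blind*. It is a union of $m$-dimensional boxes with bounded total volume and sides longer than $e^{-2L}$. Regular grids on these boxes give a $\Delta(\|X\|)$-dense subset with at most $C\Delta(\|X\|)^{-m}$ points. Let $\mathcal X_L$ consist of the grid points of

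$$N=\lceil\ell h^{-m}\varepsilon^{-d-1}\rceil$$

independent blinds. Since $N\le L^C$ and $\Delta\ge e^{-3L}$, there are at most $e^{4mL}$ points.

Fix $A$ of rank $m$ and $y\ne0$. Constants may now depend on $(A,y)$, and $L$ is large. Let $P$ be the orthogonal projection onto $\mathcal N(A)$, and put $Q=I-P$ and $r=\|x^\dagger\|$. Then $\|Ax-y\|$ is comparable to $\|Qx-x^\dagger\|$. Given $(X,O)$, the shift $h\zeta$ ensures that each grid point satisfies

$$\mathbb P(\|Ax-y\|\le t\mid X,O)\le C(t/h)^m. \tag{5}$$

Thus $D_L>0$ almost surely for every $L$, and $\mathbb P(D_L<e^{-5L})\le Ch^{-m}e^{-mL}$.

For each blind, put $W=O(\{0\}\times\mathbb R^{m-1})$ and choose a unit vector $a\in\mathcal N(A)^\perp\cap W^\perp$. Then $O^Ta=(a_0,a',0)$, where

$$\|a'\|=\operatorname{dist}(a,\mathbb R\hat x)=\operatorname{dist}(\hat x,\mathbb Ra)\ge\|P\hat x\|. \tag{6}$$

*Step 1: some blind meets the solution set near $x^\dagger$.* For a small constant $c_1$, the event

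$$\|QX-x^\dagger\|\le h,\qquad\|PX\|\le c_1\varepsilon \tag{7}$$

has probability at least $ch^m\varepsilon^d$ and implies $\|P\hat x\|\le\varepsilon/(80d)$. Given such an $X$, the space $W$ is uniform among the $(m-1)$-dimensional subspaces of $\hat x^\perp$. One of these is $W_0=\mathcal N(A)^\perp\cap\hat x^\perp$. With conditional probability at least $c$, the corresponding orthogonal projections satisfy $\|P_W-P_{W_0}\|\le1/4$.

In that case write $a=\alpha Q\hat x+w_0$ with $w_0\in W_0$ and $|\alpha|\le2$. From $P_Wa=0$ we get $P_Ww_0=\alpha P_WP\hat x$, so $\frac34\|w_0\|\le2\|P\hat x\|$. Hence

$$\|a'\|\le\|a-\alpha\hat x\|\le5\|P\hat x\|\le\varepsilon/(16d).$$

Also, $QW\perp a$ and $\|Qw\|\ge\frac34\|w\|$ for $w\in W$. By lemma 3(i) and Fubini's theorem, $QOF$ has $m$-dimensional measure at least $c\varepsilon$.

The blind meets $\{x:Ax=y\}$ when $Q\zeta\in h^{-1}(x^\dagger-QX)-QOF$. This set lies in $\mathbb B(0,n+1)$, where the density of $Q\zeta$ on $\mathcal N(A)^\perp$ is bounded below. Each blind therefore satisfies (7) and meets the solution set with probability at least $ch^m\varepsilon^{d+1}$. Except with probability $e^{-c\ell}$, one of the $N$ blinds does so.

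Since $h+\varepsilon^2=o(1/L)$, such a blind has $\|X\|\le r+1/L$. Consequently

$$D_L\le\|A\|\Delta_*,\qquad\Delta_*:=\Delta(r+1/L)\le e^{-2L}.$$

Call a grid point *competing* if $\|Ax-y\|\le2\|A\|\Delta_*$. A blind can contain a competing point only if $\|QX-x^\dagger\|\le Ch$. We consider only such blinds from now on.

*Step 2: blinds with $\sqrt d\,(r+1)\varepsilon\le\|PX\|\le\theta$.* Here $\|X\|\le r+1$, so (6) shows that lemma 3(ii) applies. A competing point confines $a\cdot\zeta$ to a set, determined by $(X,O)$, of length at most

$$C\varepsilon\ell/L+C2^L\Delta_*/h\le C\varepsilon\ell/L .$$

The probability that some blind of this kind contains a competing point is thus at most

$$CNh^m\theta^d\,\varepsilon\ell/L\le C\ell^2(\theta/\varepsilon)^d/L=C\ell^{2-4d}\le C\ell^{-2}.$$

*Step 3: blinds with $\|PX\|>\theta$.* By Pythagoras' theorem, $\|X\|\ge r+c\theta^2$. Hence $\Delta(\|X\|)\ge e^{c\ell^2}\Delta_*$. By (5), the expected number of competing points on these blinds is at most $CNh^{-m}e^{-c\ell^2}$.

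All the exceptional probabilities are summable over $L=2^j$. A competing point on any remaining blind is within $C\varepsilon$ of $x^\dagger$. By the Borel–Cantelli lemma, the assertions hold almost surely for our fixed $(A,y)$. Fubini's theorem gives a realization for which they hold at almost every $(A,y)$. □

We now weight these sets so that the Bayes formula itself selects a few values of $L$ comparable to $\log(1/\sigma)$.

**Theorem 7.** *Let $1\le m<n$, let $\mathcal X_L$ be as in proposition 6, and let*

$$\Pi\propto\sum_L\exp(-e^{12L})\sum_{x\in\mathcal X_L}\delta_x .$$

*Then, for almost every $(A,y)$,*

$$\rho_{\rm K}(\mu_{\rm post},\delta_{x^\dagger})=\mathcal O\left(\frac{(\log\log(1/\sigma))^5}{(\log(1/\sigma))^{1/2+1/d}}\right)\qquad\text{as }\sigma\to0,$$

*with a constant depending on $(A,y)$.*

*Proof.* Fix $(A,y)$ as in proposition 6. For small $\sigma$, choose the power of two $L$ with $e^{12L}\le\sigma^{-2}<e^{24L}$. We may assume $\|\xi\|\le L$, since this fails with probability less than $e^{-L}$.

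By (3) and the positivity of the finitely many initial residuals, $D_{L'}\ge e^{-5L}\ge e^L\sigma$ for all $L'\le L$. In particular, $\|Y-y\|\le D_{L'}/10$ for these levels.

A point $x$ of level $L'$ has unnormalized posterior weight

$$\exp\bigl(-e^{12L'}-\|Ax-Y\|^2/2\sigma^2\bigr).$$

The best point of level $L/2$ shows that the total weight is at least

$$\exp(-e^{6L}-e^{-L}\sigma^{-2})\ge\exp(-2e^{-L}\sigma^{-2}).$$

The levels $L'\ge2L$ together have weight at most $\exp(-\sigma^{-2}/2)$. The levels $L'\le L/16$ satisfy $D_{L'}\ge e^{-5L/16}$, so together they have weight at most $\exp(4mL-0.4\,e^{-5L/8}\sigma^{-2})$. Both groups have posterior probability $o(e^{-L})$.

In each of the four remaining levels, (4) shows that a point outside $\mathbb B(x^\dagger,C\varepsilon_L)$ has $\|Ax-Y\|\ge1.9D_{L'}$. The best point of the same level has $\|Ax-Y\|\le1.1D_{L'}$. The ratio of their weights is at most $\exp(-D_{L'}^2/\sigma^2)\le\exp(-e^{2L})$, and these levels contain at most $4e^{4mL}$ points.

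The posterior probability outside $\mathbb B(x^\dagger,C\varepsilon_L)$ is therefore $o(e^{-L})$. Hence $\rho_{\rm K}(\mu_{\rm post},\delta_{x^\dagger})\le C\varepsilon_L$. Since $6L\le\lambda<12L$, the claim follows. □

## 5 A lower bound for all fixed priors

In this section, we show that the exponent in theorem 7 cannot be increased. If the posterior contracted faster, a lower bound $Z_\sigma\ge\tau$ on one set of problems would pass to a nearby set at a smaller noise level, with the same $\tau$. We shall repeat this step indefinitely. That contradicts the identity

$$\int Z_\sigma(A,y)\,dy=(2\pi)^{m/2}\sigma^m. \tag{8}$$

Fix a prior $\Pi$, an invertible $M\in\mathbb R^{m\times m}$ and $c_0\in(0,1)$. For large $k$, put

$$\sigma_k=2^{-k/2},\qquad\lambda_k=\log(1/\sigma_k),\qquad\epsilon_k=\lambda_k^{-\beta}/\log\lambda_k .$$

We identify $q=(B,y)\in\mathbb R^{m\times d}\times\mathbb R^m$ with the problem having matrix $A=(M\ \ B)$ and data $y$. Accordingly, we write $x^\dagger(q)$, and we write $Z_k(q)$ and $\mu_k^q$ for the quantities at noise level $\sigma_k$. Define

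$$G_k=\{q:\mu_k^q(\mathbb B(x^\dagger(q),2\epsilon_k))\ge c_0\}.$$

Split $x=(x_1,x_2)\in\mathbb R^m\times\mathbb R^d$. With $p(q)=(AA^T)^{-1}y$, we have

$$x^\dagger(q)=(M^Tp(q),S(q)),\qquad S(q):=B^Tp(q). \tag{9}$$

Near $q$, we use the rescaled coordinates

$$\Lambda_{q,\theta}(H,z)=(B+\theta H,\ y+\theta HS(q)+\theta^2z).$$

The derivative of $p$ in the direction $(H,HS(q))$ is $-(AA^T)^{-1}BH^Tp(q)$. Therefore, locally uniformly,

$$S(\Lambda_{q,\theta}(H,z))=S(q)+\theta J(q)H^Tp(q)+\mathcal O(\theta^2), \tag{10}$$

where

$$J(q)=I-B^T(AA^T)^{-1}B=(I+B^T(MM^T)^{-1}B)^{-1}.$$

This matrix is symmetric and satisfies $0<J(q)\le I$.

Fix a problem $q_0$ with nonzero data, and abbreviate $p=p(q_0)\neq 0$ and $J=J(q_0)$. For $\chi\ge0$, define

$$T\chi(H',z')=\int\chi\bigl(H,\ z'-(H'-H)JH^Tp\bigr)\,dH .$$

By Fubini's theorem, $T$ preserves equality almost everywhere.

We shall consider sequences of quadruples $(q,\theta,k,\tau)$ and suppress the sequence index. An accompanying sequence of sets $E$ of problems has *limit* $\chi$ if the indicators of $\Lambda_{q,\theta}^{-1}(E)$ converge to $\chi$ weakly* in $L^\infty$. Limits always exist along subsequences.

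**Lemma 8.** *Suppose that $q\to q_0$, $\theta\to0$, $k\to\infty$ and $0<\tau<1$. Put*

$$\delta=(\epsilon_k/\theta)^d,\qquad\varrho=\sigma_k\sqrt{2\log(2/(c_0\tau))},$$

*and assume that*

$$k\delta\to0,\qquad\varrho/\theta^2\to0. \tag{11}$$

*If $G_k\cap\{Z_k\ge\tau\}$ has limit $\chi$ and $\{Z_{k+1}\ge\tau\}$ has limit $\chi'$, then $\chi'=1$ almost everywhere on $\{T\chi>0\}$.*

*Proof.* Write $q=(B,y)$, $\Lambda=\Lambda_{q,\theta}$ and $s=\sigma_k/\theta^2$. Then $s\to0$, since $\sigma_k\le\varrho$. For a triple $(H,z,x)$, set

$$u=\theta^{-2}(Mx_1+Bx_2-y),\qquad v=\theta^{-1}(x_2-S(q)),\qquad w=z-u-Hv .$$

The residual of $x$ in the problem $\Lambda(H,z)$ is $-\theta^2w$. Hence

$$Z_k(\Lambda(H,z))=\int e^{-\|w\|^2/2s^2}d\Pi,\qquad Z_{k+1}(\Lambda(H,z))=\int e^{-\|w\|^2/s^2}d\Pi . \tag{12}$$

*Step 1: an auxiliary measure.* Fix a ball $V$ in the $(H,z)$-space. Call a triple *admissible* if $(H,z)\in V$, $\Lambda(H,z)\in G_k\cap\{Z_k\ge\tau\}$, and

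$$\|x-x^\dagger(\Lambda(H,z))\|\le2\epsilon_k,\qquad\theta^2\|w\|\le\varrho. \tag{13}$$

For each such $(H,z)$, the conditions (13) have posterior probability at least $c_0-\tau^{-1}e^{-\varrho^2/2\sigma_k^2}=c_0/2$.

Define a measure $\mathfrak m$ on admissible triples by taking Lebesgue measure in $(H,z)$ and drawing $x$ from $\mu_k^{\Lambda(H,z)}$ conditioned on (13). On the admissible triples,

$$\mathfrak m\le\frac2{c_0}\,dH\,dz\,\mu_k^{\Lambda(H,z)}(dx)\le\frac2{c_0\tau}\,e^{-\|w\|^2/2s^2}\,dH\,dz\,\Pi(dx). \tag{14}$$

Let $\nu$ be the image of $\mathfrak m$ under $(H,z,x)\mapsto(u+w/2,v)$. Its mass is at most $|V|$.

By (10), (11) and (13), we have $w=o(1)$ and $v=JH^Tp+o(1)$ uniformly on admissible triples. Thus $\nu$ converges weakly to the image $\nu_\infty$ of $\chi1_V\,dH\,dz$ under

$$(H,z)\mapsto(z-HJH^Tp,\ JH^Tp).$$

The image of $\nu_\infty$ under $(u,v)\mapsto u+H'v$ has density $f(H',\cdot)$, where $f=T(\chi1_V)$.

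*Step 2: the mass of balls.* By (9) and (13), admissible triples satisfy

$$\|x_2-(B+\theta H)^TM^{-T}x_1\|\le C\epsilon_k,\qquad\theta^2\|w\|\le C\epsilon_k, \tag{15}$$

and $M^{-T}x_1\to p\ne0$ uniformly. For fixed $x$, the first inequality is an affine constraint of rank $d$ on $H$. It confines the admissible $H$ to a set of measure at most $C\delta$.

Now fix a ball of radius $r\le1$ containing the image of an admissible triple $(\bar H,\bar z,\bar x)$. Let $(H,z,x)$ be any other admissible triple mapped into this ball. Then

$$\|x_2-\bar x_2\|\le2\theta r,\qquad\theta^2\|u-\bar u\|\le2\theta^2r+C\epsilon_k .$$

Since $M$ is invertible, $\|x-\bar x\|\le C(\theta r+\epsilon_k)$. The first inequality in (15) therefore holds with $\bar x$ in place of $x$ and with right-hand side $C(\theta r+\epsilon_k)$. This confines $H$ to a set of measure at most $C(r+\epsilon_k/\theta)^d\le C(r+\delta)$.

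For each such $H$, the point $u+w/2+Hv$ is confined to a ball of radius $Cr$. It is the midpoint of $z$ and $u+Hv$. Lemma 5 is unchanged by translation and dilation of the data coordinates. Together with (14), it bounds the corresponding mass in $(z,x)$ by $Cr^m$.

Every ball of radius $r\le1$ thus has $\nu$-mass at most $Cr^m(r+\delta)$. For $r>1$, the same bound follows from the bound on the total mass.

*Step 3: strong convergence.* Define $f_t$ from $\nu$ as in lemma 4. For fixed $t\in(0,1)$, weak convergence gives $f_t\to f*g_{t^2}$ pointwise, with convolution in $z$. The functions are uniformly bounded and their integrals converge. By Scheffé's lemma, they also converge in $\|\cdot\|_2$.

Since $s\ge\sigma_k$, lemma 4 and (11) give

$$\limsup\|f_{s/2}-f_t\|_2^2\le\limsup C(t+k\delta)=Ct .$$

Finally, $f$ is bounded and integrable for the measure defining $\|\cdot\|_2$, so $f*g_{t^2}\to f$ in this norm as $t\to0$. We conclude that

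$$\|f_{s/2}-f\|_2\to0. \tag{16}$$

*Step 4: comparison with the next noise level.* Use the second bound in (14), substitute $w'=w/2$ for $z$, and integrate over the admissible $H$ for each fixed $x$. This gives

$$f_{s/2}(H',z')\le\frac{C\delta}\tau\iint g_{s^2/4}(z'-u-H'v-w')\,e^{-2\|w'\|^2/s^2}\,dw'\,\Pi(dx).$$

The inner integral is $2^{-m/2}\exp(-\|z'-u-H'v\|^2/s^2)$. By (12),

$$f_{s/2}\le C\delta\,\tau^{-1}\,Z_{k+1}\circ\Lambda .$$

Thus $f_{s/2}\le C\delta\to0$ wherever $Z_{k+1}\circ\Lambda<\tau$. In view of (16), $\chi'=1$ almost everywhere on $\{f>0\}$. Letting $V$ increase to the whole space proves the lemma. □

Two applications of $T$ spread any set of positive measure over a definite region. Put $U=\{(H,z):\|H\|<1,\ \|z\|<1\}$.

**Lemma 9.** *Let $\chi\ge0$ be a Borel function that is positive on a subset of $U$ of positive measure. Then $T^2\chi(H_2,z_2)>0$ whenever*

$$\|H_2\|\le2,\qquad p\cdot z_2\le-\|p\|-3\|p\|^2. \tag{17}$$

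*Proof.* Write $b_i=H_i^Tp$. Then

$$T^2\chi(H_2,z_2)=\iint\chi(H_0,z_2-\Psi(H_1))\,dH_1\,dH_0,$$

where $\Psi(H_1)=(H_1-H_0)Jb_0+(H_2-H_1)Jb_1$. Fix $H_0$ with $\|H_0\|<1$. The function

$$p\cdot\Psi(H_1)=(b_1-b_0)\cdot Jb_0+(b_2-b_1)\cdot Jb_1=:\psi(b_1)$$

is a strictly concave quadratic in $b_1$, and $\psi(b_0)\ge-3\|p\|^2$.

Let $\|z_0\|<1$. By (17), $p\cdot(z_2-z_0)<\psi(b_0)$. There is therefore a point $b_1\ne b_0$ with $\psi(b_1)=p\cdot(z_2-z_0)$, and $\nabla\psi(b_1)\ne0$ at this point.

Decompose $H_1=pb_1^T/\|p\|^2+H^\perp$, where the columns of $H^\perp$ are orthogonal to $p$. The component of $\Psi$ orthogonal to $p$ is $H^\perp J(b_0-b_1)$ plus a function of $b_1$. As a function of $H^\perp$, it is affine and onto $p^\perp$. Hence $\Psi$ takes the value $z_2-z_0$ at a point where its derivative is surjective.

It follows that every subset of $\{z_2-z_0:\|z_0\|<1\}$ of positive measure has a preimage of positive measure. Fubini's theorem in $H_0$ completes the proof. □

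**Theorem 10.** *Let $1\le m<n$, let $\Pi$ be any fixed prior, and put*

$$\epsilon(\sigma)=\frac1{(\log(1/\sigma))^{1/2+1/d}\,\log\log(1/\sigma)} .$$

*Then, for almost every $(A,y)$,*

$$\liminf_{\sigma\to0}\ \mathbb E\,\mu_{\rm post}\bigl(\mathbb B(x^\dagger,\epsilon(\sigma))\bigr)=0. \tag{18}$$

*In particular, $\rho_{\rm K}(\mu_{\rm post},\delta_{x^\dagger})\ge\epsilon(\sigma)$ along a sequence $\sigma\to0$, which may depend on $(A,y)$.*

*Proof.* The last statement follows from (18) and (2). Suppose that (18) fails on a set of positive measure. By Fubini's theorem and inner regularity, there are an invertible $M$, a constant $c_0>0$ and a compact set $G$ of problems $q=(B,y)$ with $y\ne0$, such that $|G|>0$ and

$$\mathbb E\,\mu_k^{(B,y+\sigma_k\xi)}\bigl(\mathbb B(x^\dagger(q),\epsilon_k)\bigr)\ge3c_0$$

for all $q\in G$ and all $k$ above a common threshold. The probability that $\|\sigma_kA^\dagger\xi\|>\epsilon_k$ tends to zero uniformly on $G$. Thus, for large $k$,

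$$\mathbb P\bigl((B,y+\sigma_k\xi)\in G_k\bigr)\ge c_0\qquad\text{for all }(B,y)\in G. \tag{19}$$

*Step 1: a line of density points.* Define the *cell* $\mathcal C(q,\theta)=\Lambda_{q,\theta}(U)$. Explicitly,

$$\mathcal C(q,\theta)=\{(B',y'):\|B'-B\|<\theta,\ \|y'-y-(B'-B)S(q)\|<\theta^2\}.$$

Its volume is $|U|\theta^{md+2m}$. Suppose that two cells $\mathcal C(q,\theta)$ and $\mathcal C(q',\theta)$ meet, with centres in a bounded set and $\theta\le1$. Then $\|S(q)-S(q')\|\le C\theta$, and therefore $\mathcal C(q',\theta)\subset\mathcal C(q,C\theta)$.

These doubling and engulfing properties give the Vitali covering lemma and the Lebesgue density theorem for cells [15, chapter I, sections 1 and 3]. That is,

$$\frac{|G\cap\mathcal C(q,\theta)|}{|\mathcal C(q,\theta)|}\to1\qquad\text{as }\theta\to0 \tag{20}$$

for almost every $q\in G$.

Apply Egorov's theorem, and then Fubini's theorem with polar coordinates in $y$. We obtain a matrix $B_0$, a unit vector $\hat y$ and a compact set $\Gamma\subset(0,\infty)$ of positive length such that (20) holds uniformly at the points $q(r):=(B_0,r\hat y)$, $r\in\Gamma$.

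Choose a density point $r_0\in\Gamma$, and put $q_0=q(r_0)$. Then $p\cdot\hat y>0$. We can therefore fix $C_1>0$ such that (17) holds throughout

$$U'=\{(H,z):\|H\|\le2,\ \|z+C_1\hat y\|\le5\}.$$

*Step 2: a chain of cells.* Let $\eta>0$ be small, so that $G$ occupies more than a fraction $1-c_0/2$ of $\mathcal C(q_0,\sqrt\eta)$. For $q\in G$, the point $x^\dagger(q)$ lies in the support of $\Pi$. This implies $\sigma_k^2\log Z_k(q)\to0$.

Put $\omega_k=k^{-1}(\log k)^{-3/2}$. By Fatou's lemma, we can choose $k_0$ so large that

$$\sum_{k\ge k_0}\omega_k\le\eta,\qquad\tau:=\frac2{c_0}\exp\Bigl(-\frac{\eta^4}{2\sigma_{k_0}^2}\Bigr)<1,$$

and $\{Z_{k_0}\ge\tau\}$ occupies at least a fraction $1-c_0/2$ of $\mathcal C(q_0,\sqrt\eta)$. For $j\ge0$, define

$$k_j=k_0+2j,\qquad t_j=\max\{2^{-j}\eta,\omega_{k_j}\},$$

$$\theta_j^2=t_j+\frac{\operatorname{dist}(r_j,\Gamma)}{4C_1},\qquad r_{j+1}=r_j-C_1\theta_j^2 .$$

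The distance term enlarges the cells while the chain crosses a gap of $\Gamma$.

We have $\theta_0^2=\eta$, $\sum_jt_j\le3\eta$ and $t_j/2\le t_{j+1}\le t_j$. The distance term changes by at most $\theta_j^2/4$ in one step. Hence

$$\tfrac12\le\theta_{j+1}/\theta_j\le2. \tag{21}$$

No point of $\Gamma$ is closer to $r_j$ than $\operatorname{dist}(r_j,\Gamma)$, so $|\Gamma\cap[r_{j+1},r_j]|\le C_1t_j$. Thus $|\Gamma\cap[r_j,r_0]|\le3C_1\eta$ for every $j$. Since $r_0$ is a density point of $\Gamma$,

$$\sup_j|r_j-r_0|\to0,\qquad\sup_j\theta_j\to0\qquad\text{as }\eta\to0. \tag{22}$$

Call $j$ *full* if $\{Z_{k_j}\ge\tau\}$ occupies at least a fraction $1-c_0/2$ of $\mathcal C(q(r_j),\theta_j)$. The index $0$ is full. By (8) and Markov's inequality, the occupied fraction is at most

$$C\tau^{-1}(\sigma_{k_j}/\theta_j^2)^m\le C\tau^{-1}(\sigma_{k_j}/\omega_{k_j})^m,$$

which tends to zero as $j\to\infty$. For each small $\eta$, there is therefore an index $j=j(\eta)$ such that $j$ is full and $j+1$ is not.

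*Step 3: the contradiction.* Let $\eta\to0$ along a sequence, and consider

$$(q,\theta,k,\tau)=(q(r_j),\theta_j,k_j,\tau),\qquad j=j(\eta).$$

By (22), $q\to q_0$ and $\theta\to0$. Also $k\to\infty$, and

$$k(\epsilon_k/\theta)^d\le k\bigl(\epsilon_k/\sqrt{\omega_k}\bigr)^d\le C(\log k)^{-d/4},\qquad\varrho=2^{-j}\eta^2\le\eta\theta^2 .$$

Thus lemma 8 applies, both with $k$ and with $k+1$. We pass to a subsequence along which all limits used below exist.

The number $r_j$ is within $4C_1\theta^2$ of some $r^*\in\Gamma$. For every fixed $R$, the cell $\mathcal C(q,R\theta)$ consequently lies in $\mathcal C(q(r^*),R'\theta)$ for a constant $R'$. The uniformity in (20) shows that $G$ has limit $1$.

In the rescaled coordinates, (19) says that the indicator of $G_k$, convolved in $z$ with $g_{s^2}$, is at least $c_0$ times the indicator of $G$. Here $s=\sigma_k/\theta^2\to0$, so the convolution does not change the weak* limit. Hence $G_k$ has limit at least $c_0$, and so does $G_{k+1}$.

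Let $\chi_0$ and $\chi_1$ be the limits of $G_k\cap\{Z_k\ge\tau\}$ and $G_{k+1}\cap\{Z_{k+1}\ge\tau\}$. Because $j$ is full,

$$\int_U\chi_0\ge(c_0-c_0/2)|U|>0 .$$

By lemma 8, the limit of $\{Z_{k+1}\ge\tau\}$ is $1$ on $\{T\chi_0>0\}$. Thus $\chi_1\ge c_0$ almost everywhere on that set. Lemma 9 then gives $T\chi_1>0$ almost everywhere on $U'$. A second application of lemma 8 shows that

$$\bigl|U'\setminus\Lambda_{q,\theta}^{-1}\{Z_{k+2}\ge\tau\}\bigr|\to0. \tag{23}$$

Finally, $r_{j+1}=r_j-C_1\theta^2$ and $\|S(q(r_{j+1}))-S(q)\|=\mathcal O(\theta^2)$. By (21), the rescaled next cell

$$\Lambda_{q,\theta}^{-1}\,\mathcal C(q(r_{j+1}),\theta_{j+1})$$

has volume bounded below, and its points satisfy $\|H\|\le2$ and $\|z+C_1\hat y\|\le4+\mathcal O(\theta)$. It is therefore eventually contained in $U'$. By (23), the index $j+1$ is eventually full, contrary to its choice. □

**Remark 11.** Statement (18) does not involve the Ky Fan metric, and by (2) theorem 7 implies contraction of the posterior in expectation. The exponent $\beta$ is therefore also optimal for the usual notion of a posterior contraction rate around $x^\dagger$.

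## 6 Conclusions

For almost every underdetermined problem, the dependence of the prior on the noise level in [8] is not needed for convergence. For priors that do not depend on the matrix, it is needed for any algebraic rate. The best rate of a fixed prior is $(\log(1/\sigma))^{-1/2-1/d}$ up to powers of $\log\log(1/\sigma)$, where $d$ is the dimension of the null space.

The two terms of the exponent have separate origins in the construction. Finer grids near the origin locate $x^\dagger$ to within about $\lambda^{-1/2}$. The Venetian blinds then reduce the remaining $d$-dimensional volume by a factor of about $\lambda$.

We have not determined the exact power of the iterated logarithm. The prior of theorem 7 is an extremal example and is not intended for computation. Priors chosen from the data lie outside the scope of theorem 10.

## A Proof of lemma 3

Put

$$N=\lfloor L/(4d)\rfloor,\qquad k=4dN,\qquad\kappa=N^{-1}\log(1+1/\varepsilon)\le C(\log L)/L .$$

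Let $s_l=\varepsilon(e^{l\kappa}-1)$, so that $s_0=0$ and $s_N=1$. Define a walk $w_0,\dots,w_k$ in $\mathbb R^d$ as follows. For each of the $2d$ signed coordinate vectors $u$ in turn, the walk goes out through $s_0u,s_1u,\dots,s_Nu$ and returns through the same points. Then $w_0=w_k=0$, and the total length is $4d$.

The step from $w_j$ has length at most $(e^\kappa-1)(\varepsilon+\|w_j\|)$, and it multiplies $\varepsilon+\|w_j\|$ by at most $e^\kappa$. Therefore

$$\|w_{j+i}-w_j\|\le(e^{i\kappa}-1)(\varepsilon+\|w_j\|). \tag{24}$$

Put $v_j=(\varepsilon,w_j)$ and

$$K_j=\Bigl\{\sum_{i=1}^j\pm2^{-i}v_i+t\,2^{-j}v_j:\ |t|\le1\Bigr\},$$

where all choices of signs are allowed. The set $K=K_k$ lies in $\mathbb B(0,2)$ and consists of $2^k$ segments of length $2^{1-k}\varepsilon$.

(i) In passing from $K_j$ to $K_{j+1}$, each segment $x+[-1,1]2^{-j}v_j$ is replaced by the two halves of $x+[-1,1]2^{-j}v_{j+1}$. Summing over the $2^j$ segments, the projection loses at most $2|a'\cdot(w_{j+1}-w_j)|$ in length. Hence

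$$|a\cdot K|\ge2\varepsilon|a_0|-8d\|a'\|\ge\varepsilon .$$

(ii) We may assume $a_0\ge0$. Let $\alpha$ be the largest modulus of a coordinate of $a'$, so that $\varepsilon\le\alpha\le1$. Choose a signed coordinate vector $u$ with $a'\cdot u=-\alpha$. Let $l\le N$ be the largest index with $\alpha s_l\le\varepsilon a_0$, and choose $j$ with $w_j=s_lu$. Then $\alpha(\varepsilon+s_l)\le2\varepsilon$ and

$$0\le a\cdot v_j=\varepsilon a_0-\alpha s_l\le2\varepsilon(e^\kappa-1).$$

For $l<N$, the last inequality follows from the maximality of $l$. For $l=N$, we have $a\cdot v_j=0$.

Using (24) and $\|a'\|\le\sqrt d\,\alpha$, we obtain

$$|a\cdot v_{j+i}|\le C\varepsilon(e^{(i+1)\kappa}-1),\qquad0\le i\le k-j .$$

Once the first $j$ signs are fixed, the projection is confined to an interval of length at most

$$C2^{-j}\varepsilon\sum_{i\ge0}2^{-i}(e^{(i+1)\kappa}-1)\le C2^{-j}\varepsilon\kappa .$$

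There are $2^j\le2^L$ such intervals, of total length at most $C\varepsilon\kappa$. □
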